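# Existence of Moments under the Relative Curvature Penalty

Claude

*Autonomous unpublished manuscript*

#### Abstract

The least squares estimator of a concave function can have infinite mean integrated squared error when the regressor is random. Wu and Sickles (2013) estimate a monotone concave function with a penalty equal to $\lambda$ times the integrated relative curvature $-\int f''/f'$. We ask how large $\lambda$ must be for moments to exist, and answer for the limit of their estimator as the knots become dense. Suppose that the single regressor has a density on $[0,1]$ bounded away from zero and infinity, the errors are normal with variance $\sigma^2$, and the regression function is not constant. Then the $L_p$ risk, $p\ge1$, is finite if and only if $p<n-1$ and $n\lambda/(2\sigma^2)$ exceeds the largest eigenvalue of an explicit matrix. For squared error and $n\ge4$, the condition is $\lambda>\sigma^2\binom n2^{-1/2}$. At this value the risk is infinite. At any fixed larger multiple of it, the risk has the minimax order $n^{-4/5}$ over monotone concave functions of bounded range, although the estimator uses no bound on the function or its slope. A simple data-based choice of $\lambda$ attains the same rate. If the errors are not sub-Gaussian, no nonrandom $\lambda$ makes the mean integrated squared error finite.

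Keywords: concavity, monotonicity, penalized splines, finite sample moments, minimax risk

JEL Classification numbers: C13, C14

## 1 Introduction

Production and utility functions are commonly estimated under monotonicity and concavity, and the estimates are then evaluated at inputs that do not appear in the sample. This second step can be hazardous. If the two smallest inputs nearly coincide, a least squares fit may join them by a very steep segment, and concavity forces the fit to be at least as steep to their left. Balázs et al. (2015) used such an event to show that convex least squares can have infinite risk; see also Han and Wellner (2016, Section 3.3). Econometricians know a similar difficulty from simultaneous equations. There, Kinal (1980) determined which moments of $k$-class estimators exist, and Fuller (1977) restored the moments of limited information maximum likelihood by a small modification.

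We pose the corresponding question for the estimator of Wu and Sickles (2013). Their penalty is the integral of the Arrow–Pratt coefficient $-f''/f'$, which equals $\log\{f'(0)/f'(1)\}$. It does not depend on the units of $f$, and it charges only a logarithmic price for a steep segment. It is therefore unclear whether it suffices to produce a finite variance.

We study the limit of their estimator as the knots become dense. For normal errors, a regular random design and a nonconstant regression function, we find a necessary and sufficient condition on the smoothing parameter for each moment to exist. The condition is exact in finite samples and covers the borderline case. It involves neither the design density nor the shape of the regression function. We then show that the transition is abrupt: the mean integrated squared error is infinite at the critical value, and is of minimax order once that value is exceeded by any fixed factor.

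Section 2 reviews related work and defines the estimator. Section 3 characterizes its moments. Section 4 derives the risk bound and a rule for the smoothing parameter, and Section 5 concludes. Proofs are in the Appendix.

## 2 Model and Estimator

Several remedies for the boundary behavior of shape-constrained estimators are available. Woodroofe and Sun (1993), Pal (2008) and Wu et al. (2015) penalized the end values of monotone estimators. For convex regression, Ghosal and Sen (2017) proved inconsistency at the boundary, and Liao et al. (2024) restored uniform consistency by bounding the subgradients. Han and Wellner (2016) obtained the univariate risk bound $n^{-4/5}$ when a known bound on the function is imposed. Wang (2026) found the worst-case order of the risk in every dimension when bounds on values or slopes are imposed. Lim (2025) penalized the Lipschitz constant and obtained, for Lipschitz functions, uniform consistency and in-sample rates in probability. To our knowledge, none of this work determines how much regularization is necessary for a finite risk.

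Building on Ramsay (1998), Wu and Sickles (2013) write

$$
f(x)=\beta_0+\beta_1\int_0^x\exp\Big(-\int_0^s \tfrac12h^2(t)\,dt\Big)ds,\qquad x\in[0,1], \tag{1}
$$

where $h$ is square integrable. We use their preferred quadratic transformation and take $\beta_1\geq0$, so that $f$ is nondecreasing and concave. They restrict $h$ to a spline space and minimize

$$
Q_\lambda(f)=\frac1n\sum_{i=1}^n\{Y_i-f(X_i)\}^2+\lambda D(f),\qquad D(f)=\frac12\int_0^1h^2=\log\frac{f'(0)}{f'(1)}. \tag{2}
$$

The last expression for $D$ requires no smoothness. Let $\mathcal F$ consist of the concave functions on $[0,1]$ whose one-sided derivatives satisfy $0<f'(1)\le f'(0)<\infty$, together with the constants, for which $D=0$. Denote the ordered regressors by $x_1<\dots<x_n$.

**Theorem 1.** *Let $\lambda>0$ and $n\ge3$, and let the regressors be distinct points of $(0,1)$.*

*(a) $Q_\lambda$ attains its minimum on $\mathcal F$. Every minimizer is affine on $[0,x_2]$ and on $[x_{n-1},1]$. The linear interpolant of its fitted values, continued linearly to $[0,1]$, is also a minimizer.*

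*(b) Take spline spaces of fixed degree whose largest knot spacing tends to zero. For fixed data, the global minimizers of (2) over these spaces form a relatively compact sequence in $C[0,1]$, and every limit point minimizes $Q_\lambda$ on $\mathcal F$.*

From now on, $\hat f$ denotes any measurable selection of a minimizer on $\mathcal F$.

**Remark 1.** The penalty is the total variation of $\log f'$. Part (a) parallels the known fact that total variation penalties on $f'$ have piecewise linear solutions (cf. Mammen and van de Geer, 1997). Any smoothness of the spline estimator thus comes from its basis.

## 3 Existence of Moments

We work under the following assumptions.

**Assumption 1.** The pairs $(X_i,Y_i)$ are iid with $Y_i=f_0(X_i)+e_i$, where $f_0$ is continuous, nondecreasing and concave on $[0,1]$. The regressor has a density on $[0,1]$ with values in $[\pi_-,\pi_+]\subset(0,\infty)$. The error is independent of $X_i$, with mean zero and variance $\sigma^2\in(0,\infty)$.

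**Assumption 2.** The errors are normal.

Define the $L_p$ risk by
$$\mathcal R_p=E\int_0^1|\hat f(x)-f_0(x)|^p\,dx .$$
For $1\le k\le n-1$, let $v_k\in\mathbb R^n$ be the standardized step after position $k$. That is, $v_k$ has unit length and zero sum, and equals a negative constant on the first $k$ coordinates and a positive constant on the others. For $1\le p<n-1$, put

$$
H_n(p)=\sum_{k=1}^{n-1}w_k\,(v_1v_1^T-v_kv_k^T),\qquad w_k=\min\{1,(p-k+1)_+\}, \tag{3}
$$

and let $\kappa_n(p)$ be the largest eigenvalue of $H_n(p)$. The weights sum to $p$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that $f_0$ is not constant. Let $n\ge3$ and $p\ge1$, and let $\lambda>0$ be nonrandom. Each of $\mathcal R_p$ and $E\hat f'(0)^p$ is finite if and only if*

$$
p<n-1\qquad\text{and}\qquad n\lambda>2\sigma^2\kappa_n(p). \tag{4}
$$

*If (4) fails, the $L_p$ risk of the spline estimators in Theorem 1(b) tends to infinity as the knot spacing tends to zero.*

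The nonzero eigenvalues of $v_1v_1^T-v_2v_2^T$ are $\pm(1-\langle v_1,v_2\rangle^2)^{1/2}=\pm\{n/(2n-2)\}^{1/2}$. Under the conditions of Theorem 2 with $n\geq4$, the mean integrated squared error is therefore finite if and only if

$$
\lambda>\lambda_n^*:=\sigma^2\sqrt{\frac{2}{n(n-1)}}. \tag{5}
$$

**Remark 2.** For $1\le p\le2$ the critical value is $(p-1)\lambda_n^*$. Evaluating (3) at $v_1$ gives the first of the general bounds
$$p-1-\log p\le\kappa_n(p)\le p-1,$$
and dropping the terms $-v_kv_k^T$ with $k\geq2$ gives the second. For large $p$, each additional moment costs on average about $2\sigma^2/n$ in the smoothing parameter.

**Remark 3.** Informally, when $x_2-x_1=\delta$, fitting the first two observations separately costs about $n\lambda\log(1/\delta)$. Normal errors are large enough to pay this price with a probability that is a power of $\delta$, so $\hat f'(0)$ has a polynomial tail. For $p>2$, the samples that determine the threshold have their first $\lceil p\rceil$ regressors in nested clusters. The steep fit must then beat every fit that pools one of these clusters. Each comparison contributes one term to (3).

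Light-tailed errors are essential.

**Theorem 3.** *Suppose that Assumption 1 holds and $1<p<n-1$. There is a nonrandom $\lambda>0$ with $\mathcal R_p<\infty$ if and only if $E\exp(te_1^2)<\infty$ for some $t>0$.*

**Remark 4.** The condition fails for logistic, Laplace and Student errors. It also fails for the centered normal–exponential error of stochastic frontier analysis.

## 4 Specification of the Smoothing Parameter

A finite risk could still be very large, and the proof of Theorem 2 gives no useful control as $n$ grows. A separate, local argument does. Let $\mathcal C(V)$ be the class of continuous, nondecreasing, concave functions with $f(1)-f(0)\le V$, and let $S^2=(n-1)^{-1}\sum_i(Y_i-\bar Y)^2$.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold, and fix $V>0$ and $\eta>0$. There is a constant $C$, depending only on $V,\eta,\sigma,\pi_-$ and $\pi_+$, such that the following hold for all $n\ge4$.*

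*(a) If $\lambda\ge(1+\eta)\lambda_n^*$ is nonrandom, then*
$$\sup_{f_0\in\mathcal C(V)}\mathcal R_2\le C\,(n^{-4/5}+\lambda\log n).$$

*(b) If $\lambda=2S^2/n$, then*
$$\sup_{f_0\in\mathcal C(V)}\mathcal R_2\le C\,n^{-4/5}.$$

**Remark 5.** The class $\mathcal C(V)$ contains a $C^2$ neighborhood of $V(3x-x^2)/4$, so the classical lower bound $n^{-4/5}$ for twice differentiable functions applies (Stone, 1982). The estimator is thus rate optimal throughout the range $(1+\eta)\lambda_n^*\le\lambda\le n^{-4/5}/\log n$. By (5), one cannot take $\eta=0$.

**Remark 6.** Unlike the bounded estimators discussed in Section 2, the estimator in (b) needs no knowledge of $V$, $\sigma$ or a Lipschitz constant. It is equivariant under changes in the origin and units of $Y$. The theorem also does not require $D(f_0)<\infty$. It covers the Cobb–Douglas function $x^\alpha$, $0<\alpha<1$, and functions that become flat.

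## 5 Concluding Remarks

For normal errors and a regular random design, we have determined exactly which moments the relative curvature penalty supplies in the dense-knot limit. The amount of smoothing that makes the mean integrated squared error finite, about $\sqrt2\,\sigma^2/n$, is also essentially enough to make it rate optimal.

Some questions remain. First, our upper bounds concern $\hat f$. For finite spline bases we have shown only that limit points are minimizers on $\mathcal F$ and that the risk diverges when (4) fails. Second, our results do not cover a cross-validated smoothing parameter. Third, it would be useful to know the counterpart of (3) for additive models.

## Appendix

**Proof of Theorem 1.** On a sublevel set of $Q_\lambda$, the fitted values and $D(f)$ are bounded. So are $f'(1)\le\{f(x_n)-f(x_1)\}/(x_n-x_1)$ and $f'(0)=e^{D(f)}f'(1)$. The set $\{f\in\mathcal F:D(f)\le r\}$ consists of the continuous nondecreasing concave functions for which every chord slope is at most $e^r$ times every other chord slope. It is therefore closed under uniform convergence. By the Arzelà–Ascoli theorem, the sublevel sets are compact, and the minimum is attained.

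Linear interpolation preserves the fitted values. It strictly lowers $D$ unless $f'(0)$ and $f'(1)$ equal the chord slopes on $[x_1,x_2]$ and $[x_{n-1},x_n]$. Together with concavity, this proves (a).

For (b), let $f\in\mathcal F$ be nonconstant. Approximate $r(s)=\log\{f'(0)/f'(s)\}$ almost everywhere by nondecreasing $C^1$ functions $r_j$ with $r_j(0)=0$ and $r_j(1)=D(f)$. Each $h_j=(2r_j')^{1/2}$ is continuous, and hence is a uniform limit of splines from the given spaces. Substitute these splines in (1) with $\beta_0=f(0)$ and $\beta_1=f'(0)$. Since constants belong to every spline model, we conclude that the spline minima converge to $\min_{\mathcal F}Q_\lambda$. Compactness of the sublevel sets gives (b). ∎

**Notation.** Put $\mu=n\lambda$. Let $y,e,\theta,\theta^0\in\mathbb R^n$ list the responses, the errors, and the values of $\hat f$ and $f_0$, in the order of $x=(x_1,\dots,x_n)$. The coordinates of $e$ are iid and independent of $x$. Norms are Euclidean, and RSS denotes the residual sum of squares. Set
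$$s_k=\frac{\theta_{k+1}-\theta_k}{x_{k+1}-x_k},\qquad \ell_k=x_{k+1}-x_1 .$$
By Theorem 1(a), $\hat f'(0)=s_1$. When bounding $s_1$ from above, we may assume that $\hat f$ is piecewise linear and nonconstant.

The penalty is unchanged by shifts and by positive rescaling. Hence

$$
\bar\theta=\bar y,\qquad\langle y-\theta,\theta\rangle=0,\qquad \mathrm{RSS}(\hat f)=\|y-\bar y\mathbf 1\|^2-\|\theta-\bar y\mathbf 1\|^2. \tag{A.1}
$$

In particular $\hat f$ takes the value $\bar y$, and so

$$
\sup|\hat f-f_0|\le s_1+f_0(1)-f_0(0)+|\bar e|. \tag{A.2}
$$

If $x_1\ge a>0$, then $\hat f$ is affine with slope $s_1$ on $[0,a]$. Therefore, with $c,C>0$ depending only on $a$, $p$ and $f_0$,

$$
\int_0^1|\hat f-f_0|^p\ge c\,s_1^p-C. \tag{A.3}
$$

Let $P_k$ be the orthogonal projection that replaces the first $k$ coordinates by their mean. Let $K_k$ be the cone of nondecreasing vectors whose first $k$ coordinates are equal. Direct calculation gives
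$$\langle v_j,v_k\rangle=\sqrt{\tau_k/\tau_j}\quad(j\le k),\qquad \tau_k=\frac{n-k}{k(n-1)}.$$

**Lemma A.1.** *Let $1\le p<n-1$ and $\kappa=\kappa_n(p)$.*

*(a) Let $u$ be a nondecreasing unit vector with zero sum. Then $\|P_ku\|^2\ge\tau_k$ for $k\le n-1$. Put $u^{(k)}=P_ku/\|P_ku\|$. For any $y$ with $\langle y,u\rangle\ge0$, and any choice of an index $k'\in\{1,\dots,k\}$ for each $k$,*
$$\sum_kw_k\big\{\langle y,u\rangle^2-\langle y,u^{(k')}\rangle_+^2\big\}\le\kappa\|y\|^2 .$$

*(b) If $p>1$, then $\kappa>0$, and there is a unit eigenvector $z$ for $\kappa$ with the following properties. It has zero sum, the numbers $\zeta_k=\langle z,v_k\rangle$ satisfy $\zeta_1\ge\dots\ge\zeta_{n-1}>0$, and $\operatorname{dist}^2(z,K_k)=1-\zeta_k^2$ for $k\le n-1$.*

*Proof.* Write $u=\sum a_jv_j$ with $a_j\ge0$. We have $P_kv_j=v_j$ for $j\ge k$, and $P_kv_j=(\tau_k/\tau_j)^{1/2}v_k$ for $j\le k$. Thus $\langle P_kv_i,P_kv_j\rangle$ equals $\langle v_i,v_j\rangle$ if $\max(i,j)\ge k$, and equals $\tau_k(\tau_i\tau_j)^{-1/2}$ otherwise. In both cases it is at least $\tau_k\langle v_i,v_j\rangle$. Summation gives $\|P_ku\|^2\ge\tau_k$.

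The map $v_k\mapsto\tau_k^{-1/2}1_{[0,\tau_k]}$ extends to a linear isometry into $L^2[0,1]$, and $\kappa\ge0$. Hence every absolutely continuous $b$ with $b(0)=0$ satisfies

$$
\sum_kw_k\{b(1)^2-b(\tau_k)^2/\tau_k\}\le\kappa\int_0^1b'^2. \tag{A.4}
$$

Suppose also that $b$ is piecewise linear with $b(1)\ge0$, and put $\xi(s)=e^{s/2}b(e^{-s})$ for $s\geq0$. Since $\xi(\infty)=0$,
$$\int_0^1b'^2=\int_0^\infty(\xi/2-\xi')^2=\frac{\xi(0)^2}{2}+\int_0^\infty\Big(\frac{\xi^2}{4}+\xi'^2\Big).$$
The running minimum $\tilde\xi(s)=\min_{r\le s}\xi(r)_+$ satisfies $\tilde\xi(0)=\xi(0)$, $0\le\tilde\xi\le|\xi|$, and $|\tilde\xi'|\le|\xi'|$ almost everywhere. Applying the same identity to $\tilde b(t)=\sqrt t\,\tilde\xi(-\log t)$, we obtain

$$
\tilde b(1)=b(1),\qquad\frac{\tilde b(\tau)}{\sqrt\tau}=\min_{\tau\le t\le1}\frac{b(t)_+}{\sqrt t},\qquad\int_0^1\tilde b'^2\le\int_0^1b'^2. \tag{A.5}
$$

For (a), put $t_k=\|P_ku\|^2$, so that $1=t_1\ge\dots\ge t_n=0$. Let $b$ interpolate the points $(t_k,\langle y,P_ku\rangle)$ linearly. The vectors $P_ku-P_{k+1}u$ are orthogonal, with squared lengths $t_k-t_{k+1}$. Hence $b$ is well defined, and Bessel's inequality gives $\int b'^2\le\|y\|^2$. Since $t_{k'}\ge\tau_{k'}\ge\tau_k$, (A.5) gives
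$$0\le\tilde b(\tau_k)/\sqrt{\tau_k}\le\langle y,u^{(k')}\rangle_+ .$$
Applying (A.4) to $\tilde b$ proves (a).

For (b), note that $\kappa\ge v_1^TH_n(p)v_1=\sum w_k(1-\tau_k)>0$. Take a unit eigenvector for $\kappa$ whose inner product with $v_1$ is nonnegative, and let $b'$ be its image under the isometry. Passing to $\tilde b$ does not lower the left side of (A.4) and does not raise the right side. So $\tilde b$ also attains equality, and $\tilde b'$ is the image of a unit eigenvector $z$ in the span of the $v_k$. By (A.5), its $\zeta_k$ are nonnegative and nonincreasing. Also $\zeta_1>0$, because $z\neq0$. The eigenvalue equation reads

$$
\kappa z=(p-1)\zeta_1v_1-\sum_{k\ge2}w_k\zeta_kv_k. \tag{A.6}
$$

If the last index $j$ with $\zeta_j>0$ were less than $n-1$, then $z$ would lie in the span of $v_1,\dots,v_j$. This would give $\zeta_{j+1}=(\tau_{j+1}/\tau_j)^{1/2}\zeta_j>0$, a contradiction.

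Equation (A.6) also shows that $z_2\ge\dots\ge z_n$. The residual $z-\zeta_kv_k$ sums to zero on each of the blocks $\{1,\dots,k\}$ and $\{k+1,\dots,n\}$, and it is nonincreasing on the second. By Chebyshev's sum inequality, its inner product with every element of $K_k$ is nonpositive. It is orthogonal to $\zeta_kv_k\in K_k$. Hence $\zeta_kv_k$ is the projection of $z$ on $K_k$. ∎

**Proof of Theorem 2.** Constants in this proof may depend on $n,p,\mu,\sigma,f_0$ and $\pi_\pm$.

*Sufficiency.* Center $y$, so that $\bar y=0$, and put $u=\theta/\|\theta\|$. By (A.1), $\langle y,u\rangle=\|\theta\|\le\|y\|$ and $\mathrm{RSS}(\hat f)=\|y\|^2-\langle y,u\rangle^2$. Define
$$\Gamma_k=\langle y,u\rangle^2-\langle y,u^{(k)}\rangle_+^2 .$$
Fix $\epsilon\in(0,1/2)$. Call $k\le n-1$ *separated* if $k=1$ or $\ell_{k-1}\le\epsilon\ell_k$. We claim that for separated $k$,

$$
s_1\le\frac{3\|y\|}{\ell_k}\exp\Big(\frac{\Gamma_k+C\epsilon\|y\|^2}{\mu}\Big), \tag{A.7}
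$$

with $C$ independent of $\epsilon$. For $k=1$ this holds because $\Gamma_1=0$.

For $k\ge2$, let $g$ equal $\hat f$ on $[x_{k+1},1]$. On $[0,x_{k+1}]$, let $g$ be the line through $(x_k,k^{-1}\sum_{i\le k}\theta_i)$ and $(x_{k+1},\theta_{k+1})$. The slope $\tilde s$ of this line satisfies $s_k\le\tilde s\le3\|\theta\|/\ell_k$. Thus $g\in\mathcal F$ and $D(\hat f)-D(g)=\log(s_1/\tilde s)$. Each $g(x_i)$ differs from $(P_k\theta)_i$ by at most $\tilde s\ell_{k-1}\le3\epsilon\|\theta\|$.

Multiply $g$ by $\langle y,u^{(k)}\rangle_+/\|P_k\theta\|$. By Lemma A.1(a), this factor is at most $(n-1)\|y\|/\|\theta\|$. The penalty does not increase, and the new vector of values is within $C\epsilon\|y\|$ of $\langle y,u^{(k)}\rangle_+u^{(k)}$. The new function therefore has RSS at most $\mathrm{RSS}(\hat f)+\Gamma_k+C\epsilon\|y\|^2$. Optimality of $\hat f$ gives $\mu\log(s_1/\tilde s)\le\Gamma_k+C\epsilon\|y\|^2$, which proves (A.7).

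For arbitrary $k$, let $k'$ be the largest separated index not exceeding $k$. Then $\ell_{k'}\ge\epsilon^n\ell_k$. Put $\tilde w_k=(1-\epsilon)w_k+\epsilon p/(n-1)$. Raise (A.7) at $k'$ to the power $\tilde w_k$, multiply over $k$, and apply Lemma A.1(a). The result is

$$
s_1^p\le C_\epsilon\|y\|^p\exp\Big(\frac{(\kappa+C\epsilon)\|y\|^2}{\mu}\Big)\prod_{k=1}^{n-1}\ell_k^{-\tilde w_k}. \tag{A.8}
$$

Under (4), choose $\epsilon$ so that $(\kappa+C\epsilon)/\mu<1/(2\sigma^2)$. The factors involving $y$ then have a conditional expectation that is bounded uniformly in $x$.

The vector $(\ell_k)$ has a bounded density on $0<\ell_1<\dots<\ell_{n-1}<1$. Since $p<n-1$, we have $\sum_{j\le k}\tilde w_j<k$ for every $k$. Integrating over $\ell_1,\ell_2,\dots$ in turn shows that the product in (A.8) is integrable. Hence $Es_1^p<\infty$, and (A.2) gives $\mathcal R_p<\infty$.

*Necessity when $p\ge n-1$.* The event that $y_{i+1}-y_i\ge1$ for all $i$ has conditional probability bounded away from zero. Let $u$ now be the unit vector along $x-\bar x\mathbf 1$. On this event,
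$$n\langle y,u\rangle=\sum_{i<j}(y_j-y_i)(u_j-u_i)\ge u_n-u_1\ge n^{-1/2}.$$
The least squares line is then increasing and has zero penalty. By (A.1), $\|\theta-\bar y\mathbf 1\|\ge n^{-3/2}$. It follows that $\theta_n-\theta_1\ge n^{-2}$ and $s_1\ge n^{-2}/\ell_{n-1}$. Since $P(x_1\ge1/2,\ \ell_{n-1}\le\delta)\ge c\delta^{n-1}$ for small $\delta$, we obtain $E[s_1^p;\,x_1\ge1/2]=\infty$.

*Necessity when $p<n-1$ and $\mu\le2\sigma^2\kappa$.* Here $p>1$, because $\kappa_n(1)=0$. Take $z$ from Lemma A.1(b), and put $m=\lceil p\rceil$. Since $0<\kappa=\sum_{k\le m}w_k(\zeta_1^2-\zeta_k^2)$, we have $\zeta_1>\zeta_m$. For large $R$, define
$$\delta_k=\exp\{-R^2(\zeta_k^2-\zeta_m^2)/\mu\},\qquad1\le k\le m .$$
Then

$$
\delta_1^{-p}\prod_{k<m}\delta_k=\exp(\kappa R^2/\mu). \tag{A.9}
$$

For $0<a<1/(4n)$, let $\mathcal E_R$ be the event on which

$$
\begin{gathered}
x_1\in[a,2a],\qquad x_2-x_1\in[R^5\delta_1,2R^5\delta_1],\\
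x_{k+1}-x_k\in[a\delta_k,2a\delta_k]\quad(2\le k<m),\qquad x_{m+1}\ge1-a,\\
\|y-Rz\|\le1/R .
\end{gathered}
$$

When $a$ is small and $R$ is large, the first $m$ coordinates of $\theta^0$ are close to $f_0(0)$ on these designs, and the others are close to $f_0(1)$. Since $\zeta_m>0$ and $f_0(1)>f_0(0)$, we can fix $a$ so that $\langle z,\theta^0\rangle\ge c>0$ for all large $R$. The form of the normal density then gives

$$
P(\mathcal E_R)\ge cR^{-n}\exp\Big(-\frac{R^2}{2\sigma^2}+cR\Big)\prod_{k<m}\delta_k. \tag{A.10}
$$

On $\mathcal E_R$, consider the function

$$
g(t)=\text{const}+\frac tR-R\zeta_1\sqrt{\frac n{n-1}}\;\frac{(x_2-t)_+}{x_2-x_1}. \tag{A.11}
$$

For a suitable constant, its vector of values is within $C/R$ of $R\zeta_1v_1$. Thus $\mathrm{RSS}(g)\le R^2(1-\zeta_1^2)+C$, while $D(g)\le\log(1/\delta_1)-3\log R+C$. Consequently,

$$
nQ_\lambda(g)\le R^2(1-\zeta_m^2)-3\mu\log R+C. \tag{A.12}
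$$

Suppose that a minimizer had $\theta_2-\theta_1\le1/R$. Let $k$ be the first index less than $m$ with $\theta_{k+1}-\theta_k>1/R$, and let $k=m$ if there is none. Then $k\geq2$, and $\theta$ is within $C/R$ of $K_k$. Lemma A.1(b) gives $\mathrm{RSS}\ge R^2(1-\zeta_k^2)-C$.

If $k<m$, then $s_k\ge c/(R\delta_k)$. Also $s_{n-1}\le(\theta_n-\theta_1)/\ell_{n-1}\le CR$ by (A.1). Therefore
$$D\ge\log(1/\delta_k)-2\log R-C .$$
This bound also holds when $k=m$, since $\delta_m=1$. In either case,
$$nQ_\lambda\ge R^2(1-\zeta_m^2)-2\mu\log R-C,$$
which contradicts (A.12) for large $R$.

Every minimizer therefore has $s_1\ge1/(2R^6\delta_1)$ on $\mathcal E_R$. By (A.9) and (A.10),
$$E[s_1^p;\,x_1\ge a]\ge cR^{-n-6p}\exp\Big\{\Big(\frac\kappa\mu-\frac1{2\sigma^2}\Big)R^2+cR\Big\}.$$
The right side tends to infinity with $R$, including when $\mu=2\sigma^2\kappa$.

In both cases of necessity, (A.3) gives $\mathcal R_p=\infty$. The lower bounds on $s_1$ hold simultaneously for all minimizers. By Theorem 1(b), the resulting bounds on the loss also apply to the lower limit of the losses of the spline estimators. Fatou's lemma gives the last assertion. ∎

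**Proof of Theorem 3.** Inequality (A.8) is deterministic. If $E\exp(te_1^2)<\infty$ for some $t>0$, its right side is integrable for large $\mu$, and (A.2) gives $\mathcal R_p<\infty$.

Otherwise, at least one tail of the error distribution makes the expectation infinite for every $t>0$. If the left tail does, put $R=-e_1$ and $z=(-1,0,\dots,0)^T$. If only the right tail does, put $R=e_2$ and $z=(0,1,0,\dots,0)^T$. Restrict the remaining errors to a bounded set of positive probability. Then $y=Rz+O(1)$.

Let $d_0$ be the squared distance from $z$ to $\{\vartheta:\vartheta_1\le\vartheta_2=\dots=\vartheta_n\}$, and let $d_1$ be its squared distance to $K_2$. In the first case, $(d_0,d_1)=(0,\tfrac12)$. In the second, $(d_0,d_1)=(\tfrac{n-2}{n-1},\tfrac{n-1}{n})$; the projection on $K_2$ is constant there, because $\vartheta_2\le\bar\vartheta$ on $K_2$. In both cases $d_0<d_1$.

Fix any $\mu>0$, and put $\delta=\exp\{-(d_1-d_0)R^2/(2\mu)\}$. Given the errors, with $R$ large, the event $\{x_1\ge1/4,\ x_2-x_1\in[\delta,2\delta]\}$ has probability at least $c\delta$. On it, a function of the form (A.11), with its constant and jump chosen to match the projection of $Rz$ on the first of the two cones, has
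$$nQ_\lambda\le(d_0+d_1)R^2/2+O(R).$$
Any fit with $\theta_2-\theta_1\le1$ has $\mathrm{RSS}\ge d_1R^2-O(R)$. Hence $s_1\ge1/(2\delta)$ once $R$ exceeds some constant $R_0$, and
$$E[s_1^p;\,x_1\ge1/4]\ge c\,E[\delta^{1-p};\,R>R_0]=\infty .$$
Now apply (A.3). ∎

For Theorem 4 we need a bound on $s_1$ whose critical exponential factor involves only two coordinates of the data. Let $n\geq4$, and let $\Pi$ be the orthogonal projection on the span of $v_1$ and $v_2$. Let $\bar y_j$ be the mean of $y_1,\dots,y_j$. Define

$$
\begin{gathered}
\gamma=\kappa_n(2)=\sqrt{\frac n{2n-2}},\qquad T=\|\Pi y\|,\qquad Z=S+\max_j(\bar y-\bar y_j),\\
M=\max_{m\ge4}\frac m{x_m-x_1},\qquad U_1=\frac{\ell_1}{\ell_3},\qquad U_2=\frac{\ell_2}{\ell_3}.
\end{gathered}
$$

**Lemma A.2.** *For every $y$ and every $\mu>0$,*
$$s_1\le(Z+T)\,M\,\min\Big\{\frac1{U_1},\ \frac{\exp(\gamma T^2/\mu)}{U_2},\ \exp\Big(\frac{2T^2+12S^2}{\mu}\Big)\Big\}.$$

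*Proof. First bound.* By monotonicity and (A.1), $(n-m+1)(\theta_m-\bar y)_+^2\le nS^2$. Since $n\le m(n-m+1)$,

$$
\theta_m-\bar y\le\sqrt m\,S. \tag{A.13}
$$

Given $j$, let $m>j$ be the first index for which $m=n$ or $s_m<s_{m-1}$. Then $s_j=s_{m-1}$. If $m=n$, then $s_j\le(\theta_n-\theta_1)/(x_n-x_1)\le nS/(x_n-x_1)$.

If $m<n$, put $d_i=(x_m-x_i)_+$. Adding a small positive multiple of $(x_m-\cdot)_+$ to $\hat f$ preserves membership in $\mathcal F$ and lowers $D$. Hence $\langle\theta-y,d\rangle\ge0$. By concavity,
$$s_j\|d\|^2\le\sum_i(\theta_m-\theta_i)d_i\le\sum_i(\theta_m-y_i)d_i\le(\theta_m-\min_l\bar y_l)\sum_id_i\le mZ\|d\| .$$
The third inequality is summation by parts, as $d$ is nonnegative and nonincreasing. The fourth uses (A.13) and $\sum d_i\le\sqrt m\|d\|$. Since $\|d\|\ge x_m-x_1$, we have $s_j\le mZ/(x_m-x_1)$ in both cases. As $M\ge4/\ell_3$, this gives

$$
s_1\le ZM/U_1,\qquad s_2\le ZM/U_2,\qquad s_3\le ZM. \tag{A.14}
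$$

*Third bound.* Replace $\hat f$ on $[0,x_3]$ by the continuation of its piece on $[x_3,x_4]$. This lowers $D$ by $\log(s_1/s_3)$. For $i=1,2$, it moves $\theta_i$ to a point of $[\theta_i,\theta_3]$, so RSS rises by at most $\sum_{i\le2}(\theta_3-y_i)_+^2$. We have $(\Pi y)_i=y_i-\bar y$ for $i=1,2$. By (A.13), the rise is therefore at most $2T^2+12S^2$. Optimality and (A.14) give the third bound.

*Second bound.* Let $g$ agree with $\hat f$ on $[x_2,1]$ and be affine on $[0,x_3]$. Let $q(t)=-(x_3-t)_+$, and identify functions with their vectors of values. For any vector $r$,
$$\Pi r=a_1(r_2-r_1)\,v_1+a_2\Big(\frac1{n-2}\sum_{i\ge3}r_i-r_2\Big)v_2,$$
where $a_1,a_2>0$ depend only on $n$. For $q$, the two differences are $x_2-x_1$ and $x_3-x_2$. For $g$, the first is $s_2(x_2-x_1)$ and the second is at least $s_2(x_3-x_2)$. Let $\nu$ and $\omega$ be the unit vectors along $\Pi q$ and $\Pi g$. Measured from $v_1$ toward $v_2$, their angles $\alpha$ and $\beta$ thus satisfy
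$$0<\alpha\le\beta\le\arcsin\gamma .$$

Put $z=\Pi(y-g)$ and $b=\langle z,\nu\rangle_+/\|\Pi q\|$. Let $N$ be the RSS of $g$ after the best constant shift. The vector $\theta-g$ is a constant plus a nonnegative multiple of $v_1$, so $\mathrm{RSS}(\hat f)\ge N-\langle z,v_1\rangle_+^2$. The best shift of $g+bq$ has RSS equal to $N-\langle z,\nu\rangle_+^2$. Its initial slope is $s_2+b$ and its final slope is $s_{n-1}$. Hence

$$
\mu\log\frac{s_1}{s_2+b}\le\Gamma:=\langle z,v_1\rangle_+^2-\langle z,\nu\rangle_+^2. \tag{A.15}
$$

We claim that $\Gamma\le\gamma T^2$. Assume $\Gamma>0$, and let $-\psi$ be the angle of $z$. Then $-\alpha/2<\psi<\pi/2$, so $0<\psi+\alpha\le\psi+\beta<\pi$ and $\langle z,\omega\rangle\le\langle z,\nu\rangle$. Recall that $\Pi y=z+\|\Pi g\|\omega$.

If $\langle z,\omega\rangle\ge0$, then $\|z\|\le T$, and
$$\Gamma\le\|z\|^2\{\cos^2\psi-\cos^2(\psi+\beta)\}=\|z\|^2\sin\beta\,\sin(2\psi+\beta)\le\gamma T^2 .$$
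If $\langle z,\omega\rangle<0$, write $v_1=\omega\cos\beta+\omega^\perp\sin\beta$. Then
$$0<\langle z,v_1\rangle\le\langle\Pi y,\omega^\perp\rangle\sin\beta\le\gamma T,$$
and so $\Gamma\le\gamma^2T^2$. This proves the claim.

Finally, $\langle\Pi g,\nu\rangle\ge0$ and $\|\Pi q\|\ge\ell_2/\sqrt2$. Therefore $b\le\sqrt2\,T/\ell_2\le TM/U_2$. Combining this with (A.14) and (A.15) gives the second bound. ∎

From here on, constants depend only on $V,\eta,\sigma$ and $\pi_\pm$.

**Lemma A.3.** *In both cases of Theorem 4, there is $r>2$, independent of $n$, $\lambda$ and $f_0\in\mathcal C(V)$, such that $Es_1^r\le Cn^r$.*

*Proof.* Let $r=2+\epsilon$ with $0<\epsilon<1$. Combine the three bounds of Lemma A.2 with exponents $1-\epsilon$, $1$ and $2\epsilon$:
$$s_1^r\le M^rU_1^{\epsilon-1}U_2^{-1}\,G,\qquad G=(Z+T)^r\exp\Big(\frac{(\gamma+4\epsilon)T^2+24\epsilon S^2}{\mu}\Big).$$

We first show that $E[G\mid x]\le C$ for small $\epsilon$. Let $\check\theta$ be the mean of $\theta^0_3,\dots,\theta^0_n$. Then $\Pi\theta^0=\Pi(\theta^0_1-\check\theta,\theta^0_2-\check\theta,0,\dots,0)^T$, which has squared length at most $2V^2$. So, given $x$, the variable $T^2/\sigma^2$ is noncentral $\chi^2_2$ with bounded noncentrality. For each fixed $t<1/2$, $E[\exp(tT^2/\sigma^2)\mid x]$ is therefore bounded uniformly in $n$ and $x$.

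Next, $S\le V+S_e$, where $S_e^2$ is the sample variance of the errors, and $E\exp\{S_e^2/(4\sigma^2)\}\le\sqrt2$. Also $Z\le S+V+2\max_j|\bar e_j|$. Doob's inequality for the reverse martingale of running means $\bar e_j$ shows that every conditional moment of $Z+T$ is uniformly bounded.

In case (a), $\mu\ge2(1+\eta)\gamma\sigma^2$ and $\gamma\ge2^{-1/2}$. Hölder's inequality then gives $E[G\mid x]\le C$ for small $\epsilon$.

In case (b), $\mu=2S^2$ and $\gamma\le\sqrt{2/3}<1$. The same conclusion follows once we show that, for $t\geq0$,

$$
E[\exp(tT^2/S^2)\mid x]\le E[\exp(tT^2/\sigma^2)\mid x]. \tag{A.16}
$$

Condition on $x$ and write $(n-1)S^2/\sigma^2=A+B$, where $A=T^2/\sigma^2$ and $B$ is an independent noncentral $\chi^2_{n-3}$ variable. Replacing $B$ by a central variable can only increase the left side of (A.16). Represent $A$ as $\chi^2_{2+2J}$ with $J$ Poisson. Given $J$, the ratio $\rho=A/(A+B)$ is independent of $A+B$, whose mean is at least $n-1$. Jensen's inequality gives $\exp\{t(n-1)\rho\}\le E[e^{tA}\mid\rho,J]$, which proves (A.16).

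It remains to integrate over the design. Condition on all the $x_i$ except $x_2$ and $x_3$. This fixes $M$, and $(U_1,U_2)$ has density at most $2(\pi_+/\pi_-)^2$ on $0<u_1<u_2<1$. The integral of $u_1^{\epsilon-1}u_2^{-1}$ over this triangle is $\epsilon^{-2}$.

Let $E_j$ denote partial sums of iid standard exponential variables. By the usual representation of uniform spacings, $M$ is stochastically dominated by $\frac43\pi_+E_{n+1}\max_{j\ge3}j/E_j$. The sequence $j/E_j$ is a reverse submartingale, and $1/E_3$ has moments of all orders below three. Doob's and Hölder's inequalities give $EM^r\le Cn^r$. ∎

**Proof of Theorem 4.** By shifting, assume $f_0(0)=0$. Put $\Delta=\theta-\theta^0$.

*Step 1: error at the design points.* This step adapts standard localization and covering arguments (cf. Guntuboyina and Sen, 2013; Chatterjee, 2016). Let $k=\lceil n^{1/5}\rceil$. Let $K$ be the cone of value vectors of nondecreasing concave functions, and define
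$$W=\sup\{\langle e,\vartheta-\theta^0\rangle:\vartheta\in K,\ \|\vartheta-\theta^0\|\le\sqrt k\}.$$
The first $k$ and last $k$ coordinates contribute at most $\sqrt2\sigma k$ to $E[W\mid x]$.

For $\vartheta$ in the supremum, monotonicity gives $\vartheta_k\ge-1$ and $\vartheta_{n-k+1}\le V+1$. The remaining coordinates are thus the values, at $t_i=(x_i-x_k)/(1-x_k)$, of a nondecreasing concave map from $[0,1]$ to $[-1,V+1]$. On $[2^{-j},2^{1-j}]$, $j\geq1$, the slope of this map is at most $(V+2)2^j$.

By Bronshtein (1976), the concave functions on $[0,1]$ with absolute value and Lipschitz constant at most $B$ have uniform $\epsilon$-entropy at most $C(B/\epsilon)^{1/2}$. Rescale the $j$th interval to unit length and cover the restrictions with accuracy $\epsilon2^{j/4}$. The total entropy is at most $C\epsilon^{-1/2}\sum_j2^{-j/8}$. The squared Euclidean error is at most $\sqrt2\,\epsilon^2n\Lambda$, where
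$$\Lambda=\frac1n\sum_{i>k}t_i^{-1/2}.$$
The Euclidean $\delta$-entropy of the middle coordinates is therefore at most $C(n\Lambda)^{1/4}\delta^{-1/2}$. Dudley's entropy bound and the Gaussian Poincaré inequality (Boucheron et al., 2013) give
$$E[W\mid x]\le Ck+C(n\Lambda)^{1/8}k^{3/8},\qquad\operatorname{Var}(W\mid x)\le\sigma^2k .$$
Given $x_k$, the unordered $t_i$ with $i>k$ have density at most $\pi_+/\pi_-$, so $E\Lambda\le2\pi_+/\pi_-$. Since $n\le k^5$, we obtain $EW^2\le Ck^2$. Convexity of $K$ gives

$$
2\langle e,\Delta\rangle\le2W\max\{1,\|\Delta\|/\sqrt k\}\le2W+2W^2/k+\|\Delta\|^2/2. \tag{A.17}
$$

Define $f_n$ by replacing $f_0$ with its chord on $[0,1/n]$ and then adding the function $t\mapsto t/n$. Then $f_n\in\mathcal F$ and $D(f_n)\le\log(1+n^2V)$. The vector $\Delta'$ of values of $f_n-f_0$ satisfies $E\|\Delta'\|^2\le C$. From $Q_\lambda(\hat f)\le Q_\lambda(f_n)$,
$$\|\Delta\|^2\le2\langle e,\Delta\rangle+\|\Delta'\|^2-2\langle e,\Delta'\rangle+\mu D(f_n).$$
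Using (A.17) and taking expectations,

$$
n^{-1}E\|\Delta\|^2\le C\{n^{-4/5}+(E\lambda)\log n\}. \tag{A.18}
$$

*Step 2: integrated error.* Split $[0,1]$ into $J=\lceil n^{14/15}\rceil$ closed intervals $I_1,\dots,I_J$ of length $L=1/J$. Let $\mathcal G$ be the event that each contains at least $\pi_-nL/2$ regressors. The Chernoff bound gives $P(\mathcal G^c)\le n\exp(-cn^{1/15})$.

On $\mathcal G$, choose in each $I_j$ a regressor that minimizes $|\Delta_i|$, and call this minimum $\rho_j$. Then $L\sum_j\rho_j^2\le C\|\Delta\|^2/n$. For $1<j<J$, let $V_j$ be the increase of $f_0$ over $I_{j-1}\cup I_j\cup I_{j+1}$, so that $\sum V_j^2\le3V^2$. Monotonicity of $\hat f$ and $f_0$ gives
$$\sup_{I_j}|\hat f-f_0|\le\rho_{j-1}+\rho_{j+1}+V_j .$$
The supremum over $I_1$ exceeds that over $I_2$ by at most $Ls_1+V$, and the same holds for $I_J$ and $I_{J-1}$. Thus, on $\mathcal G$,
$$\int_0^1(\hat f-f_0)^2\le C\big(n^{-1}\|\Delta\|^2+LV^2+L^3s_1^2\big).$$
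By Lemma A.3, $L^3Es_1^2\le Cn^{-4/5}$. Also $L\le n^{-4/5}$.

By (A.2), Lemma A.3 and Hölder's inequality, the event $\mathcal G^c$ contributes at most $Cn^2P(\mathcal G^c)^{1-2/r}\le Cn^{-4/5}$ to the risk. Together with (A.18), this yields
$$\mathcal R_2\le C\{n^{-4/5}+(E\lambda)\log n\},$$
which is (a). In case (b), $E\lambda\le2(\sigma^2+V^2)/n$, and the result follows. ∎
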